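\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage{mdframed}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\forg}{\mathcal{F}}
\newcommand{\impl}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rnd}[2]{\lfloor #1\rceil_{#2}}
\newenvironment{summary}{\begin{mdframed}\subsection*{Summary}}{\end{mdframed}}

\title{Stability Versus Plasticity\\ under a Finite Information Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The informational error of a continual learning agent is the sum of its forgetting and its implasticity. This identity, due to Kumar et al., leaves open how small the two terms can be when the agent state has bounded entropy. For LMS on a noisy AR(1) process, the same authors replace entropy with mutual information and prove that the best stepsize does not depend on capacity.

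We treat that environment under the entropy constraint itself and optimize over all agents. In the limit of slow drift, we determine the least error at every capacity, with its exact leading constant outside two ranges of bounded width. The error falls exponentially with capacity, stalls on a long plateau, and then falls exponentially again. It exceeds the value given by the mutual information model by an unbounded factor. On the plateau, an optimal agent reads only a fraction $q$ of its observations, and we identify all attainable pairs of forgetting and implasticity. We also prove that every nearly optimal agent adapts at $\sqrt q$ times the unconstrained stepsize. The optimal learning rate therefore does depend on capacity.
\end{abstract}

\section{Introduction}

An agent that learns over a long lifetime must keep rewriting a bounded summary of its experience. Consider an agent that predicts a slowly drifting demand from noisy daily readings by nudging a running estimate. It needs enough digits to make the estimate accurate. It may also need further digits, of no use to today's prediction, so that the nudges are not rounded away. We ask how many digits are required and what the agent should give up when it has too few.

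\citet{kumar} offer a framework for this question. They define information capacity as a bound on the entropy $\Ent(U_t)$ of the agent state, and they decompose informational error into forgetting and implasticity (their Theorems 4 and 6). To evaluate these terms, they study LMS on an AR(1) process, model quantization as Gaussian noise, and bound the mutual information $\I(U_t;H_t)$ between state and history in place of the entropy. Their Theorem 7 states that the optimal stepsize is then independent of capacity. \citet{wen} keep the mutual information constraint and prove that, for scalar problems with squared loss, a linear Gaussian agent is optimal among all agents. \citet{fox} charge for each rewriting of the state, but consider only linear time-invariant designs.

We return to the entropy constraint and allow arbitrary agents. Theorem \ref{th:main} gives the optimal value of forgetting plus implasticity. Theorem \ref{th:frontier} turns the decomposition into a sharp trade-off between the two. Theorem \ref{th:stepsize} gives the optimal learning rate as a function of capacity. The best earlier lower bound that we know for this problem is the mutual information bound. We improve it by a factor that reaches the order of the Kalman filter's memory length, and we give matching agents.

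Several ideas in the proofs come from earlier work. \citet{bgw} showed that computing the majority of a stream of $n$ random bits requires $\Omega(\log n)$ bits of information, and our lower bound likewise charges for every time scale. \citet{yang} use the orthogonality of successive estimation losses to show that distortion accumulates under repeated quantization. Comparing entropies of Gaussian mixtures through their log densities follows \citet{pw}. The constant $\pi e/6$ is that of \citet{gish}. Limited-memory estimation of a fixed parameter is surveyed by \citet{berg}. For a fixed scalar mean, \citet{wu} find that working memory costs no more, in order, than storing the final answer. In our problem, where a prediction is due at every step, the two costs add. \citet{feng} obtain the order of the memory needed to predict a fixed two-state hidden Markov model.

Section \ref{sec:setting} sets out the problem. Section \ref{sec:performance} relates performance to capacity, and Section \ref{sec:stability} treats stability, plasticity, and stepsize. The appendices contain the proofs.

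\section{Agent State and Information Capacity}\label{sec:setting}

\subsection{Tracking an AR(1) Process}

The environment is that of \citet[Section 4.2]{kumar}. Let $\eta\in(0,1)$, $\eps=1-\eta^2$, and
$$\theta_{t+1}=\eta\theta_t+V_{t+1},\qquad Y_{t+1}=\theta_t+W_{t+1},$$
where $\theta_0\sim\mathcal N(0,1)$, $V_t\sim\mathcal N(0,\eps)$, and $W_t\sim\mathcal N(0,\sigma^2)$ are independent. We write $H_t=Y_{1:t}$ for the history and $\Theta=(\theta_t:t\ge0)$ for the latent path.

An \emph{agent} maintains a state in a countable set, updated by $U_{t+1}\sim\psi(\cdot|U_t,Y_{t+1})$. Its initial state and internal randomness are independent of the environment. It has \emph{capacity} $C$ if $\sup_t\Ent(U_t)\le C$, in nats. Our lower bounds allow $\psi$ to depend on $t$. The agents we construct use no clock.

Let $P=\lim_t\mathrm{Var}(\theta_t|H_t)$, which is the positive root of $P^2+\eps(\sigma^2-1)P=\eps\sigma^2$. Let $p_*=P\sigma^2/(P+\sigma^2)=\lim_t\mathrm{Var}(\theta_t|H_{t+1})$.

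\subsection{Forgetting and Implasticity}

The informational error at time $t$ is $\I(Y_{t+1};H_t|U_t)$. It is the excess log-loss of the best prediction based on $U_t$. Averaged over a horizon $T$, the decomposition of \citet{kumar} reads
\begin{equation}\label{eq:decomp}
\underbrace{\frac1T\sum_{t=1}^T\I(Y_{t+1};H_t|U_t)}_{\text{error }\err_T}
=\underbrace{\frac1T\sum_{s=1}^T\I(Y_{s+1:T+1};U_{s-1}|U_s,Y_s)}_{\text{forgetting }\forg_T}
+\underbrace{\frac1T\sum_{s=1}^T\I(Y_{s+1:T+1};Y_s|U_s)}_{\text{implasticity }\impl_T}.
\end{equation}
To check this, let $h$ denote differential entropy. The two terms with index $s$ sum to
$$h(Y_{s+1:T+1}|U_s)-h(Y_{s:T+1}|U_{s-1})+h(Y_s|U_{s-1}),$$
and the first two of these telescope. We write $\err,\forg,\impl$ for the limits superior as $T\to\infty$, and $\err^*(C)$ for the infimum of $\err$ over agents of capacity $C$.

Under the weaker constraint $\I(U_t;H_t)\le C$, the formulas of \citet{kumar} give optimally tuned LMS the error
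\begin{equation}\label{eq:surrogate}
\frac12\ln\left(1+\frac{(1-P)e^{-2C}}{\sigma^2+P}\right),
\end{equation}
which is about $e^{-2C}/(2\sigma^2)$ when $C$ is large and $P$ is small.

\section{Performance Versus Capacity}\label{sec:performance}

\subsection{Three Regimes}

Asymptotic statements concern an arbitrary sequence of problems with $\sigma$ fixed, $\eta\uparrow1$, and $C$ free to vary. Implied constants may depend on $\sigma$, and $x\sim y$ means $x/y\to1$. Define
$$\alpha=\frac{\sqrt\eps}{\sigma},\qquad L=\frac12\ln\frac1\alpha,\qquad\kappa=\frac{\pi e}6,\qquad C_1=L-\frac14\ln L,\qquad C_2=\frac12\ln\frac{2\kappa L}{\eps}.$$
To first order, $\alpha$ is the optimal unconstrained stepsize. Both $P$ and $p_*$ equal $\sigma^2\alpha(1+O(\alpha))$, and $C_2=2L+\frac12\ln L+O(1)$.

\begin{theorem}\label{th:main}{\bf (optimal error)}
Let $q=(C-C_1)/(C_2+\frac12-C_1)$. Then
$$\err^*(C)\sim
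\begin{cases}
\dfrac{\kappa e^{-2C}}{2\sigma^2}&\text{\rm(i) if }C\to\infty\text{ and }C_1-C\to\infty,\\[3mm]
\dfrac\alpha2\left(\dfrac1{\sqrt q}-1\right)&\text{\rm(ii) if }C-C_1\to\infty\text{ and }C\le C_2,\\[3mm]
\dfrac{\kappa e^{-2C}}{4\sigma^2\alpha}&\text{\rm(iii) if }C\ge C_2.
\end{cases}$$
If $C$ is bounded, then $\err^*(C)$ is of order $1$. If $|C-C_1|$ is bounded, then it is of order $\alpha\sqrt L$.
\end{theorem}
\begin{proof}
Appendix \ref{app:lower} proves the lower bounds in (i)--(iii), and Appendix \ref{app:upper} proves the upper bounds. The last two claims follow because $\err^*$ is nonincreasing and at most $\frac12\ln(1+\sigma^{-2})$. Indeed, a ratio to the stated order that tended to $0$ or $\infty$ would contradict (i) or (ii) at a capacity $C\pm K$, with $K\to\infty$ slowly enough.
\end{proof}

In regime (i), the error is that of storing a rounded estimate, and \eqref{eq:surrogate} is off only by the factor $\kappa$. Regime (ii) is the \emph{plateau}. Capacity roughly doubles across it, while the error stays within logarithmic factors of $\alpha$. In regime (iii), the error exceeds \eqref{eq:surrogate} by the factor $\kappa/(2\alpha)$. Regimes (ii) and (iii) meet tangentially at $C_2$, where the error is asymptotic to $\alpha/(8L)$.

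\subsection{The Cost of Accumulating Evidence}

The plateau comes from the following bound, which holds for all $\eta$ and $\sigma$. We express an error $\err$ through a variance $p$ and three derived quantities:
\begin{equation}\label{eq:params}
e^{2\err}=\frac{\sigma^2-p_*}{\sigma^2-p},\qquad r=\frac{\sigma^2\eps(1-p)}{p(\eta^2p+\eps)},\qquad b=\frac{\eta p}{\eta^2p+\eps},\qquad\ell=\ln\frac1{1-b^2}.
\end{equation}
A Kalman filter whose observation noise had variance $\sigma^2/r$ would have filtering variance $p$ and pole $b$. Thus $r\in(0,1]$ measures how efficiently the agent uses its observations.

\begin{theorem}\label{th:converse}{\bf (capacity bound)}
For every agent of capacity $C$, with $\bar\lambda=(1-r)/b^2$,
$$C\ \ge\ \underbrace{\frac12\ln\left(\frac1p-\frac1{\sigma^2}\right)}_{\text{holding an estimate}}+\underbrace{\frac12\left(\ell-\bar\lambda(\ell+1)+\ln\frac1{\bar\lambda}\right)}_{\text{accumulating evidence}}.$$
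\end{theorem}
\begin{proof}
See Appendix \ref{app:scales}.
\end{proof}

For fixed $r<1$, the first term is about $L$ and the second is about $rL$. They bound $\I(U_t;\Theta)$ and $\Ent(U_t|\Theta)$, respectively. The second term is therefore capacity spent on retaining observation noise.

\subsection{An Intermittent Agent}\label{sec:agent}

Let $\rnd{x}{\delta}$ denote the nearest point of $\delta\Z$. A rounded Kalman filter attains regime (iii). Regimes (i) and (ii) are attained by the following agent, with parameters $w,\nu,\beta,\Delta$ and fine spacing $\delta=\sqrt{6\eps/L}$.

The state is $U_t=(B_t,m_t)$, with $m_0=0$ and $B_0\sim\mathrm{Bernoulli}(w)$. At each step, with probability $\nu$, the mode $B_t$ is redrawn from $\mathrm{Bernoulli}(w)$, and otherwise it is kept. Then
$$m_t=\begin{cases}\rnd{m_{t-1}+\beta(Y_t-m_{t-1})}{\delta}&\text{if }B_t=1\text{ (awake)},\\ m_{t-1}\text{ rounded to }\Delta\Z&\text{if }B_t=0\text{ (asleep)}.\end{cases}$$
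The coarse rounding is either to the nearest point, or to one of the two neighboring points at random and without bias. Either way, it changes $m_t$ only when the agent falls asleep. The agent pays for fine digits only during the fraction $w$ of the time that it is awake.

\begin{summary}
\begin{itemize}
\item Holding an estimate as accurate as the Kalman filter's takes about $L$ nats.
\item Using observations with efficiency $q$ takes about $qL$ \textbf{further} nats.
\item Above $C_2$, a rounded Kalman filter is asymptotically optimal. Below $C_2$, an \textbf{intermittent} agent is.
\end{itemize}
\end{summary}

\section{Stability Versus Plasticity}\label{sec:stability}

\subsection{The Attainable Region}

On the plateau, capacity fixes the sum of forgetting and implasticity and places no other restriction on them.

\begin{theorem}\label{th:frontier}{\bf (stability-plasticity frontier)}
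Suppose $C\sim(1+q)L$ for a fixed $q\in(0,1)$, and let $f,i\ge0$. There are agents of capacity $C$ with
$$\forg\le(f+o(1))\,\frac\alpha2\qquad\text{and}\qquad\impl\le(i+o(1))\,\frac\alpha2$$
if and only if $f+i\ge q^{-1/2}-1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:frontier}.
\end{proof}

The intermittent agent lies at one end of this frontier, since almost all of its error is implasticity. The other end is reached by an agent that, while asleep, stores each observation for one step and then discards it. Consequently, an optimal agent can make either term negligible, and a small value of one term says little about performance.

\subsection{The Optimal Stepsize}

A general agent has no stepsize parameter, so we measure its response to the latent path. Let
$$\hat\theta_t=\E[\theta_t|U_t,Y_{t+1}]$$
be its estimate on receiving the next observation. For LMS with stepsize $\beta$, the conditional mean of the corresponding estimate given $\Theta$ is the moving average $\theta^\beta_t=(1-\beta)\theta^\beta_{t-1}+\beta\theta_t$, with $\theta^\beta_{-1}=0$.

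\begin{theorem}\label{th:stepsize}{\bf (optimal stepsize)}
Suppose $\min(C/L-1,1)\to q\in(0,1]$, and let $\beta=\alpha\sqrt q$. Any agents of capacity $C$ with $\err\le\err^*(C)+o(\alpha)$ satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\left[\left(\E[\hat\theta_t|\Theta]-\theta^\beta_t\right)^2\right]=o(\alpha).$$
\end{theorem}
\begin{proof}
See Appendix \ref{app:stepsize}.
\end{proof}

Moving averages whose stepsizes are distinct constant multiples of $\alpha$ differ by order $\alpha$ in mean square, so the theorem identifies the rate. It is consistent with Theorem 7 of \citet{kumar}, which concerns a different constraint. Under the entropy constraint, the conclusion of that theorem holds to first order for $C\ge(2-o(1))L$ and fails on the plateau.

\begin{summary}
\begin{itemize}
\item On the plateau, the attainable region is \textbf{forgetting $+$ implasticity $\ge\frac\alpha2(q^{-1/2}-1)$}.
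\item Every nearly optimal agent there has \textbf{effective stepsize $\alpha\sqrt q$}.
\end{itemize}
\end{summary}

\section{Conclusion}

\textbf{Summary.} For a slowly drifting AR(1) process, we found the least error attainable by an agent with bounded state entropy. On the plateau, we also found how that error can be divided between forgetting and implasticity, and the rate at which an optimal agent must adapt.

\textbf{Future Research.} We have not determined the leading constant when $C$ or $|C-C_1|$ is bounded, nor the frontier outside the plateau. Our lower bounds apply to agents with at most $e^C$ states, but our upper bounds control entropy and not the number of states. Extensions to other likelihoods, and to environments in which actions affect observations, remain open.

\appendix

\section{Useful Results on Gaussian Smoothing}

Let $G_s\sim\mathcal N(0,s)$ be independent of all other variables, and let $J$ denote Fisher information. We use the following standard facts for square-integrable $X$ \citep{stam,cover}.
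\begin{itemize}
\item Stam's inequality: $h(X+G_s)\ge\frac12\ln(2\pi e/J(X+G_s))$.
\item Brown's identity: $s^2J(X+G_s)=s-\E[\mathrm{Var}(X|X+G_s)]$.
\item De Bruijn's identity: $\frac{d}{ds}h(X+G_s)=\frac12J(X+G_s)$. The right side is nonincreasing in $s$.
\item Gaussians maximize entropy for a given second moment. Adding uniform noise then shows that any $m\in\delta\Z$ satisfies
\begin{equation}\label{eq:lattice}
\Ent(m)\le\tfrac12\ln\left(2\pi e\left(\E[m^2]/\delta^2+\tfrac1{12}\right)\right).
\end{equation}
\end{itemize}

The first lemma is a nonasymptotic form of the Gish--Pierce bound.

\begin{lemma}\label{lem:quant}
Let $Z=X+G_1$ with $X$ square-integrable, let $U$ be any discrete variable, and let $s_U^2=\E[(Z-c(U))^2|U]$ for some function $c$. For $0<\varrho\le\frac14$,
$$\Ent(U)\ge h(Z)-\tfrac12\E[\ln(12s_U^2)]-2\E[s_U^2]/\varrho-2\varrho.$$
\end{lemma}
\begin{proof}
Let $f$ be the density of $Z$. Given a value $u$ of probability $p_u>0$, the density of $Z$ is at most $f/p_u$. The uniform density on $c(u)\pm\sqrt3s_u$ has height $1/(\sqrt{12}s_u)$ and second moment $s_u^2$ about $c(u)$. A density lying strictly below it throughout that interval would have a larger second moment. So some $z_u$ in the interval has $f(z_u)\ge p_u/(\sqrt{12}s_u)$, and
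$$\Ent(U)\ge-\E[\ln f(z_U)]-\tfrac12\E[\ln(12s_U^2)].$$
For all real $z$ and $v$,
$$\frac{f(z+v)}{f(z)}=\E\big[e^{-vG_1-v^2/2}\,\big|\,Z=z\big]\le e^{v^2/(4\varrho)}\,\E\big[e^{\varrho G_1^2}\,\big|\,Z=z\big].$$
Take $z=Z$ and $v=z_U-Z$, for which $\E[v^2]\le(1+\sqrt3)^2\E[s_U^2]\le8\E[s_U^2]$. By Jensen's inequality and $\ln\E[e^{\varrho G_1^2}]\le2\varrho$, we get $\E[\ln f(z_U)]\le-h(Z)+2\E[s_U^2]/\varrho+2\varrho$.
\end{proof}

The next lemma bounds the entropy that is lost by taking a conditional expectation.

\begin{lemma}\label{lem:smooth}
Let $M$ and $N$ be square-integrable with $\E[N|M]=0$, and let $s\ge1$ and $0<\tau\le1$. The difference $d=h(M+N+G_s)-h(M+G_s)$ satisfies
$$d\le\frac{\E[N^2]}{2s}\qquad\text{and}\qquad d\le\frac{\E[N^2;|N|>\tau]}{2s}+\tau\left(\frac{\E[N^2]}s+J(M+G_s)\right).$$
\end{lemma}
\begin{proof}
Let $f$ be the density of $M+G_s$, let $\rho=f'/f$, and let $\phi(x)=-\E[\ln f(x+G_s)]$. Since $f(x)e^{x^2/(2s)}$ is log-convex, $\phi''\le1/s$. By Gibbs' inequality and Taylor's formula,
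$$d\le\E[\phi(M+N)-\phi(M)]=\E\left[N^2\int_0^1(1-u)\phi''(M+uN)\,du\right].$$
The linear term vanishes because $\E[N|M]=0$ and $\E[\phi'(M)^2]\le J(M+G_s)\le1/s$. This gives the first bound, and it also bounds the contribution of $\{|N|>\tau\}$ to the second.

For $|v|\le1$, Gaussian integration by parts and a change of measure give
$$\phi''(m+v)=-\E\left[\rho(m+G_s)\,\frac{G_s-v}{s}\,e^{vG_s/s-v^2/(2s)}\right].$$
The product of the last two factors has second moment $e^{v^2/s}(s+v^2)/s^2\le2e/s$. Hence $|\phi''(m+v)|\le\sqrt{2e\,j(m)/s}$, where $j(m)=\E[\rho(m+G_s)^2]$. The contribution of $\{|N|\le\tau\}$ is therefore at most
$$\tfrac12\tau\sqrt{2e}\;\E\left[|N|\sqrt{j(M)/s}\right]\le\tau\left(\E[N^2]/s+\E[j(M)]\right),$$
and $\E[j(M)]=J(M+G_s)$.
\end{proof}

The last lemma is Sheppard's classical correction for rounding.

\begin{lemma}\label{lem:round}
Let $A\sim\mathcal N(\mu,s^2)$, $\delta\le s$, $\zeta=\rnd A\delta-A$, and $\omega=e^{-2\pi^2s^2/\delta^2}$. Then $\E[\zeta]=O(\delta\omega)$, $\E[\zeta^2]=\delta^2/12+O(\delta^2\omega)$, and for every real $c$,
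$$\E[(\rnd A\delta-c)^2]\le(1+O(\omega))\,\E[(A-c)^2]+\delta^2/12.$$
\end{lemma}
\begin{proof}
With $u_j=2\pi j/\delta$, we have the Fourier series
$$\zeta=\sum_{j\ge1}\frac{(-1)^j\delta}{\pi j}\sin(u_jA),\qquad\zeta^2=\frac{\delta^2}{12}+\sum_{j\ge1}\frac{(-1)^j\delta^2}{\pi^2j^2}\cos(u_jA).$$
Also $|\E[e^{iu_jA}]|=\omega^{j^2}$ and $|\E[(A-\mu)e^{iu_jA}]|=u_js^2\omega^{j^2}$. These give the first two claims and $\E[(A-\mu)\zeta]=O(s^2\omega)$. Now expand $(A-c+\zeta)^2$, and note that each of $\delta^2$, $s^2$, and $\delta|\mu-c|$ is at most $\E[(A-c)^2]$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

Fix an agent of capacity $C$ and any sequence of horizons tending to infinity. For a bounded sequence $x_t$, let $\av{x_t}$ be the limit of $\frac1T\sum_{t\le T}x_t$ along these horizons. After thinning the horizons, we may assume that this limit exists for each of the countably many sequences below. It is linear, is invariant under time shifts, and obeys Jensen's inequality.

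In this appendix, $\err$ stands for $\av{\I(Y_{t+1};H_t|U_t)}$, and $p,r,b,\ell$ are defined from it by \eqref{eq:params}. Our lower bounds thus also hold for $\liminf_T\err_T$.

\subsection{From Log-Loss to Squared Error}

Since $h(Y_{t+1}|H_t)\to\frac12\ln(2\pi e\sigma^4/(\sigma^2-p_*))$, the definition of $p$ says that
\begin{equation}\label{eq:hY}
\av{h(Y_{t+1}|U_t)}=\frac12\ln\frac{2\pi e\sigma^4}{\sigma^2-p}.
\end{equation}
In particular, $p_*\le p\le v$, where $v=\sigma^2/(1+\sigma^2)$. Apply Stam's inequality and Brown's identity given $U_t$, and then Jensen's inequality. Comparison with \eqref{eq:hY} yields
\begin{equation}\label{eq:mse}
\av{\E[(\theta_t-\hat\theta_t)^2]}\le p.
\end{equation}
Let $\mu_t$ be a Gaussian function of $\Theta$ whose variance converges. We have $\I(U_t;\Theta)=\I(U_t,Y_{t+1};\Theta)-\I(Y_{t+1};\Theta|U_t)$. The first term is at least $\I(\hat\theta_t;\mu_t)$, and the second equals $h(Y_{t+1}|U_t)-h(W_{t+1})$. Therefore
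\begin{equation}\label{eq:coarse}
\av{\I(U_t;\Theta)}\ge\frac12\ln\frac{\lim_t\mathrm{Var}(\mu_t)}{\av{\E[(\mu_t-\hat\theta_t)^2]}}+\frac12\ln\left(1-\frac p{\sigma^2}\right).
\end{equation}

\subsection{An Accurate Agent Must Retain Noise}

Let $\xi_t=W_t/\sigma$ and $S_t=bS_{t-1}+\xi_t$, with $S_0=0$. Define
$$M_t=\E[S_t|U_t,\Theta],\qquad Z_t=\E[S_t|U_{t-1},\xi_t,\Theta]=bM_{t-1}+\xi_t,\qquad N_t=Z_t-M_t.$$
Given $(U_{t-1},\xi_t,\Theta)$, the state $U_t$ is independent of $S_t$. Hence $M_t=\E[Z_t|U_t,\Theta]$, and $N_t$ is the part of $Z_t$ lost in the update. Let $\lambda=\av{\E[N_t^2]}$. Averaging $\E[M_t^2]=b^2\E[M_{t-1}^2]+1-\E[N_t^2]$ gives
$$\lambda\le1,\qquad\av{\E[Z_t^2]}=\frac{1-b^2\lambda}{1-b^2}.$$

\begin{lemma}\label{lem:eff}
We have $\lambda\le(1-r)/b^2$.
\end{lemma}
\begin{proof}
The argument is that of the van Trees inequality, with a score evaluated along a perturbation of the whole path. Let
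$$A_t=b^t\theta_0+\frac{1-\eta b}{\eps}\sum_{k=0}^{t-1}b^kV_{t-k}.$$
By induction on $j$, $\E[A_t\theta_j]=b^{t-j}$ for $0\le j\le t$. Also $\E[S_{t+1}Y_{j+1}]=\sigma b^{t-j}$. So the Gaussian variable $A_t-S_{t+1}/\sigma$ is uncorrelated with $H_{t+1}$, and hence independent of $\hat\theta_t$. Its covariance with $\theta_t$ is $1$.

Its conditional expectation given $(U_t,\xi_{t+1},\Theta)$ is $\Gamma_t=A_t-Z_{t+1}/\sigma$, and $\theta_t-\hat\theta_t$ is a function of these variables. Thus
\begin{equation}\label{eq:score}
\E[(\theta_t-\hat\theta_t)\Gamma_t]=1,\qquad\E[\Gamma_t|\Theta]=A_t.
\end{equation}
The definitions \eqref{eq:params} give $1-\eta b=\eps/(\eta^2p+\eps)$ and $(1-\eta b)^2/\eps+r/\sigma^2=(1-b^2)/p$. It follows that
\begin{equation}\label{eq:gamma}
\av{\E[\Gamma_t^2]}=\frac{(1-\eta b)^2}{\eps(1-b^2)}+\frac{1-b^2\lambda}{\sigma^2(1-b^2)}=\frac1p+\frac{1-b^2\lambda-r}{\sigma^2(1-b^2)}.
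\end{equation}
By \eqref{eq:mse}, \eqref{eq:score}, and the Cauchy--Schwarz inequality, this is at least $1/p$.
\end{proof}

\subsection{Retaining Noise Requires Entropy}\label{app:scales}

For $0<\tau\le1$, let $\lambda_\tau=\av{\E[N_t^2;|N_t|>\tau]}$.

\begin{lemma}\label{lem:scales}
The deficit $D=\frac12\ln(2\pi e)+\frac\ell2-\av{h(Z_t|\Theta)}$ satisfies
$$D\le\tfrac12\lambda(\ell+1)\qquad\text{and}\qquad D\le\tfrac12\lambda_\tau(\ell+1)+2\tau\big(1+\lambda(\ell+1)\big).$$
\end{lemma}
\begin{proof}
Let $s_k=\sum_{j=1}^kb^{-2j}$, so that $s_0=0$, $s_{k+1}=(1+s_k)/b^2$, $s_k\ge k$, and $b^{2k}s_k\to e^\ell$. The sum $\sum_{k\ge1}\ln(1+1/s_k)$ telescopes to $\ell$. Since $1/s-\ln(1+1/s)\le1/(2s^2)$, we get
$$\sum_{k\ge1}1/s_k\le\ell+1.$$

For $k\ge1$, let $h_k$ and $J_k$ be the entropy and Fisher information of $M_t+G_{s_k}$ given $\Theta$, averaged over $\Theta$ and $t$. Given $\Theta$, the variable $Z_t+G_{s_k}$ has the law of $b(M_{t-1}+G_{s_{k+1}})$. Hence $\av{h(Z_t|\Theta)}=h_1+\ln b$, and Lemma \ref{lem:smooth} shows that $d_k=h_{k+1}+\ln b-h_k$ satisfies
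\begin{equation}\label{eq:dk}
d_k\le\frac\lambda{2s_k},\qquad d_k\le\frac{\lambda_\tau}{2s_k}+\tau\left(\frac\lambda{s_k}+J_k\right).
\end{equation}
Now $h_1+\ln b=h_k+k\ln b-\sum_{j<k}d_j$ and $h_k\ge\frac12\ln(2\pi es_k)$. Letting $k\to\infty$ gives $D\le\limsup_k\sum_{j<k}d_j$. The first claim follows.

For the second, de Bruijn's identity gives $(s_{k+1}-s_k)J_{k+1}\le2(h_{k+1}-h_k)$. With the first bound in \eqref{eq:dk},
$$J_{k+1}\le b^{2(k+1)}\left(\lambda/s_k+\ln b^{-2}\right).$$
Since $J_1\le1$ and $\ln b^{-2}\le(1-b^2)/b^2$, we obtain $\sum_kJ_k\le2+\lambda(\ell+1)$. Summing the second bound in \eqref{eq:dk} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Choose horizons along which $\err_T$ tends to its limit superior. We have
\begin{align}
C&\ge\av{\I(U_t;\Theta)}+\av{\Ent(U_t|\Theta)}\nonumber\\
&\overset{(a)}\ge\frac12\ln\left(\frac1p-\frac1{\sigma^2}\right)+\av{h(Z_t|\Theta)}-\frac12\ln(2\pi e\lambda)\nonumber\\
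&\overset{(b)}\ge\frac12\ln\left(\frac1p-\frac1{\sigma^2}\right)+\frac12\left(\ell-\lambda(\ell+1)+\ln\frac1\lambda\right).\label{eq:cap}
\end{align}
Step $(a)$ uses \eqref{eq:mse} and \eqref{eq:coarse} with $\mu_t=\theta_t$, together with $\Ent(U_t|\Theta)\ge h(Z_t|\Theta)-h(N_t)$. Step $(b)$ is Lemma \ref{lem:scales}. The last line decreases in $\lambda$, so Lemma \ref{lem:eff} finishes the proof. The same argument applies along any other sequence of horizons.
\end{proof}

\subsection{The Lower Bounds in Theorem \ref{th:main}}

We pass to subsequences of problems freely. We may assume that $\err$ is at most the claimed value, so that $\err\to0$ and $p\to0$. Since $p\ge p_*\gg\eps$, definition \eqref{eq:params} gives $r\sim(p_*/p)^2$. It also shows that $d\ln r/d\ln p\to-2$ uniformly on $[p_*,p]$, with $r=1$ at $p_*$. Hence
\begin{equation}\label{eq:asym}
\err\sim\frac{p-p_*}{2\sigma^2}\sim\frac\alpha2\left(r^{-1/2}-1\right),\qquad p\sim\frac{\sigma^2\alpha}{\sqrt r},\qquad1-b\sim\frac\eps p\sim\alpha\sqrt r.
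\end{equation}

\paragraph{Regime (i).}
Given $Y_{t+1}$, the variable $\theta_t$ is Gaussian with variance $v$. Apply Lemma \ref{lem:quant} conditionally to $\theta_t/\sqrt v$, with center $\hat\theta_t/\sqrt v$ and $\varrho=\sqrt{p/v}$. By \eqref{eq:mse},
$$\av{\Ent(U_t|Y_{t+1})}\ge\tfrac12\ln(\kappa v/p)-o(1).$$
By \eqref{eq:hY}, $\av{\I(U_t;Y_{t+1})}=\frac12\ln(1/v)-o(1)$. Adding these gives $p\ge(\kappa-o(1))e^{-2C}$. This is much larger than $p_*$, so \eqref{eq:asym} yields the claim.

\paragraph{Regime (ii) with $C_2-C\to\infty$.}
Here $qL\sim C-C_1\to\infty$. Our assumption on $\err$ implies $r\ge(1-o(1))q$, so $rL\to\infty$. By \eqref{eq:asym}, $\ell/2=L-\frac14\ln r+O(1)$ and $\bar\lambda=(1-r)(1+O(\alpha))$. Theorem \ref{th:converse} becomes
$$C\ge L+rL+\tfrac14\ln r+\tfrac12\ln\tfrac1{1-r}-O(1).$$
This gives $C-C_1\ge rL+\frac14\ln(rL)-O(1)$, so $r\le(1+o(1))q$. That suffices when $q$ stays away from $1$.

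If $q\to1$, then $r\to1$, and the same inequality gives $C_2-C\le(1-r)L+\frac12\ln((1-r)L)+O(1)$. Hence $1-r\ge(1-o(1))(1-q)$, which suffices by \eqref{eq:asym}.

\paragraph{The case $C\ge C_2-O(1)$.}
This covers the rest of (ii) and all of (iii). Now $\err=O(\alpha/L)$. By \eqref{eq:asym} and Lemma \ref{lem:eff},
\begin{equation}\label{eq:lam}
\lambda\le(4+o(1))\,\err/\alpha=O(1/L),\qquad\ell=\ln\tfrac1{2\alpha}+o(1).
\end{equation}

We first sharpen the bound on $\I(U_t;\Theta)$. Let $\bar\theta_t=\E[\theta_t|H_{t+1}]$ and $\mu_t=\E[\bar\theta_t|\Theta]$. The Kalman gain tends to $K=P/(P+\sigma^2)$ and the filter's pole to $a=\eta(1-K)$, where $K\sim1-a\sim\alpha$. Hence $\lim_t\E[(\bar\theta_t-\mu_t)^2]=K^2\sigma^2/(1-a^2)\sim\sigma^2\alpha/2$ and $\lim_t\mathrm{Var}(\mu_t)=1-o(1)$. By orthogonality and \eqref{eq:mse}, $\av{\E[(\bar\theta_t-\hat\theta_t)^2]}\le p-p_*=o(\alpha)$. The triangle inequality and \eqref{eq:coarse} give
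\begin{equation}\label{eq:coarse2}
\av{\I(U_t;\Theta)}\ge\tfrac12\ln\tfrac2{\sigma^2\alpha}-o(1).
\end{equation}

Next fix a rational $\tau\in(0,1]$, let $\Lambda=\max(L,1/(2\lambda))$, and let $O_t$ be the indicator of $|N_t|>\tau$. Its average probability is at most $\lambda/\tau^2$. So $\av{\Ent(O_t)}$ and $\av{\E[O_t]}\ln\Lambda$ both vanish.

Given $\Theta$, apply Lemma \ref{lem:quant} to $Z_t$ and the pair $(U_t,O_t)$, with center $M_t$ and $\varrho=\sqrt\lambda$. For every $u>0$,
$$-\tfrac12\ln(12s^2)\ge\tfrac12\ln(eu/6)-us^2.$$
Use this with $u=\Lambda$ where $O_t=0$ and with $u=1$ where $O_t=1$. The result is
$$\av{\Ent(U_t|\Theta)}\ge\av{h(Z_t|\Theta)}+\tfrac12\ln(e\Lambda/6)-\Lambda(\lambda-\lambda_\tau)-o(1).$$
By \eqref{eq:lam} and the second bound in Lemma \ref{lem:scales},
$$\av{h(Z_t|\Theta)}\ge\tfrac12\ln(\pi e/\alpha)-L\lambda_\tau-O(\tau)-o(1).$$
Add \eqref{eq:coarse2}, use $\Lambda\ge L$ to discard the terms in $\lambda_\tau$, and let $\tau\downarrow0$. We obtain
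$$C\ge\tfrac12\ln(2\kappa\Lambda/\eps)+\tfrac12-\Lambda\lambda-o(1).$$
In terms of $x=2L\lambda$, this says that $2(C_2-C)-o(1)$ is at most $\ln x$ if $x\le1$, and at most $x-1$ if $x\ge1$. Therefore
$$x\ge(1-o(1))\cdot\begin{cases}e^{2(C_2-C)}&\text{if }C\ge C_2,\\1+2(C_2-C)&\text{if }C\le C_2.\end{cases}$$
By \eqref{eq:lam}, $\err\ge(1-o(1))\alpha x/(8L)$. This is (iii) in the first case. It is (ii) in the second, because $1-q\sim(C_2-C+\frac12)/L$. \qed

\section{Upper Bounds}\label{app:upper}

If $m_t$ is a function of $U_t$, then the maximum entropy bound gives
\begin{equation}\label{eq:loss}
\err\le\frac{\limsup_t\E[(\theta_t-m_t)^2]-P}{2\sigma^2}.
\end{equation}
Below, $\gamma\in(0,0.05)$ is a constant that is sent to zero at the end of each case.

\subsection{A Rounded Kalman Filter: Regime (iii)}

In this subsection only, let $\delta^2=2\pi e(1+\gamma)e^{-2C}$, which is at most $6(1+\gamma)\eps/L$. With $K=P/(P+\sigma^2)$ and $a=\eta(1-K)$, set
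$$U_t=m_t=\rnd{am_{t-1}+\eta KY_t}{\delta},\qquad X_t=aX_{t-1}+\eta KY_t,\qquad m_0=X_0=0.$$
Then $m_t-X_t=\sum_ja^j\zeta_{t-j}$, where $\zeta_t$ is the rounding error. Given $(\Theta,H_{t-1})$, the value being rounded is Gaussian with standard deviation $\eta K\sigma\sim\sqrt\eps$. Since $\pi^2/(6(1+\gamma))>3/2$, Lemma \ref{lem:round} applies with $\omega\le\alpha^{3/2}$. So $\E[\zeta_i\zeta_j]=O(\delta^2\omega)$ for $i\ne j$, and uniformly in $t$,
$$\E[(m_t-X_t)^2]\le\frac{\delta^2}{12(1-a^2)}+O\left(\frac{\delta^2\omega}{(1-a)^2}\right)=(1+o(1))\frac{\delta^2}{24\alpha}.$$
The weights of the filter $X_t$ sum to at most $1$, and its noise component has variance $O(\alpha)$. Hence $\E[m_t^2]\le1+o(1)$, and \eqref{eq:lattice} gives $\Ent(U_t)\le C$ for all $t$.

Finally, $X_t$ is the steady-state Kalman predictor, so $X_t-\E[\theta_t|H_t]\to0$ in mean square as $t\to\infty$. By orthogonality and \eqref{eq:loss}, $\err\le(1+\gamma+o(1))\kappa e^{-2C}/(4\sigma^2\alpha)$.

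\subsection{Second Moments of the Intermittent Agent}

Consider the agent of Section \ref{sec:agent} with $\alpha\le\beta=o(1)$. Let $\chi=0$ for unbiased coarse rounding and $\chi=1$ for nearest-point coarse rounding, and assume $\chi\nu\le\beta$. Let $x_t$ and $y_t$ be the conditional means of $(\theta_t-m_t)^2$ given $B_t=1$ and $B_t=0$, respectively. We use four facts.
\begin{itemize}
\item The modes are independent of the environment, with $\mathbb P(B_{t-1}=0|B_t=1)=\nu(1-w)$ and $\mathbb P(B_{t-1}=1|B_t=0)=\nu w$.
\item In an awake step, Lemma \ref{lem:round} applies with $s=\beta\sigma\ge\sqrt\eps$, $\omega\le\alpha^{\pi^2/6}$, and $\delta^2/12=\eps/(2L)$.
\item Coarse rounding turns a squared error $z$ into at most $(1+\chi)z+\Delta^2$ in expectation.
\item Replacing $\theta_{t-1}$ by $\theta_t$ increases a mean squared error $z$ by at most $\eps(1+2\sqrt z+\eps)$.
\end{itemize}
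Let $\eps'$ bound the last increase. Then
\begin{equation}\label{eq:rec}
\begin{split}
x_t&\le(1-2\beta')\big[(1-\nu(1-w))x_{t-1}+\nu(1-w)y_{t-1}\big]+Q+\eps',\\
y_t&\le(1-\nu w)y_{t-1}+\nu w\big[(1+\chi)x_{t-1}+\Delta^2\big]+\eps',
\end{split}
\end{equation}
where $\beta'=\beta(1+O(\beta+\sqrt\alpha))$ and $Q=(1+O(\omega))\beta^2\sigma^2+\eps/(2L)$. Define
$$x^*=\frac{Q+\nu(1-w)\Delta^2+\eps'/w}{2\beta'-\chi\nu},\qquad y^*=(1+\chi)x^*+\Delta^2+\frac{\eps'}{\nu w}.$$
Substitution shows that \eqref{eq:rec} preserves the bounds $x_t\le x^*$ and $y_t\le y^*$. Bounded solutions of \eqref{eq:rec} also satisfy these bounds in the limit superior. Each parameter choice below has $y^*=o(1)$ whenever $\eps'=O(\eps)$.

To bound the entropy at all times, let $m^\circ_t$ follow the agent's recursion with $\theta_{t-1}$ in place of $Y_t$ and with no rounding. Given the modes, $m^\circ_t$ is a convex combination of $0$ and standard normal variables. The conditional second moments of $m_t-m^\circ_t$ start at zero and satisfy \eqref{eq:rec} with $\eps'=0$. Hence $\E[m_t^2|B_t]\le1+o(1)$ for all $t$, and \eqref{eq:lattice} gives
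\begin{equation}\label{eq:ent}
\Ent(U_t)\le\Ent(B_t)+wC_2+\frac{1-w}2\ln\frac{2\pi e}{\Delta^2}+o(1),
\end{equation}
provided $\Delta\to0$. The same moment bound shows that $\eps'=O(\eps)$ is valid for all $t$. Feeding back the resulting bounds on $x_t$ and $y_t$, we may take $\eps'=\eps(1+O(\sqrt{y^*}+\sqrt\eps))$ for large $t$.

\subsection{Regime (ii)}\label{app:plateau}

For $1/L\le w\le1$ and $1\le g\le L$, use unbiased coarse rounding and
$$\beta=\alpha/\sqrt w,\qquad\nu=g\beta,\qquad\Delta^2=\sigma^2\beta/g^2.$$
Then $\eps/w=\beta^2\sigma^2$, so
\begin{equation}\label{eq:xy}
x^*=\sigma^2\beta\left(1+\frac w{4L}+\frac{1-w}{2g}+O(\alpha^{1/3})\right),\qquad y^*\le x^*+\frac{3\sigma^2\beta}g.
\end{equation}
By \eqref{eq:loss} and \eqref{eq:ent},
\begin{align*}
\err&\le\frac\alpha2\left[\frac1{\sqrt w}\left(1+\frac w{4L}+\frac{4(1-w)}g\right)-1+o(1/L)\right],\\
\Ent(U_t)&\le\Ent(B_t)+wC_2+(1-w)\left(C_1+\tfrac14\ln(wL)+\ln g+O(1)\right)+o(1).
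\end{align*}

Suppose first that $q$ stays away from $1$. Take $w=(1-\gamma)q$ and $g=qL$, so that $g\sim C-C_1\to\infty$. The entropy is at most $C-\gamma(C-C_1)+O(\ln g)\le C$. The error is at most $(1+o(1))\frac\alpha2(w^{-1/2}-1)$.

Suppose instead that $q\to1$. Take $g=L$ and $1-w=(1+\gamma)(C_2-C+\gamma)/L$. Then $\Ent(B_t)=O((1-w)\ln L)$, so the entropy is at most $C_2-(1-w)(L-O(\ln L))+o(1)\le C$. The error is at most $(1+o(1))\frac\alpha4(1-w+\frac1{2L})$.

In both cases, letting $\gamma\downarrow0$ gives (ii).

\subsection{Regime (i)}

Use nearest-point coarse rounding. With $g=C_1-C\to\infty$, let
$$\Delta^2=2\pi e(1+\gamma)e^{-2C},\qquad\beta=\Delta^2/g,\qquad\nu=\beta/g,\qquad w=g^3\eps/\Delta^4.$$
Since $\Delta^2$ is of order $e^{2g}\alpha\sqrt L$, we have $\beta\ge\alpha$ and $w=o(1/L)$. Also $x^*=O(\beta)=o(\Delta^2)$, $\eps/(\nu w)=\Delta^2/g$, and $y^*=O(\Delta^2)$. By \eqref{eq:ent}, the entropy is at most $C-\frac12\ln(1+\gamma)+o(1)\le C$.

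Let $\tilde m_t$ be the estimate at the most recent awake time, or $0$ if there is none. The conditional mean of $(\theta_t-\tilde m_t)^2$ given $B_t=0$ satisfies the second line of \eqref{eq:rec} with $\chi$ and $\Delta$ set to zero and $\eps'=O(\eps)$. Its limit superior is therefore at most $x^*+O(\eps/(\nu w))=o(\Delta^2)$.

While the agent is asleep, $m_t=\rnd{\tilde m_t}\Delta$, so
$$|\theta_t-m_t|\le2|\theta_t-\tilde m_t|+|\theta_t-\rnd{\theta_t}\Delta|.$$
By Lemma \ref{lem:round}, the last term has mean square $(1+o(1))\Delta^2/12$. Now \eqref{eq:loss} gives $\err\le(1+\gamma+o(1))\kappa e^{-2C}/(2\sigma^2)$. \qed

\section{Forgetting, Implasticity, and Stepsize}

\subsection{Proof of Theorem \ref{th:frontier}}\label{app:frontier}

Necessity follows from \eqref{eq:decomp} and Theorem \ref{th:main}. For sufficiency, we attain both ends of the frontier while leaving more than $\ln2$ nats unused. A coin that is tossed at time zero and kept in the state then attains every point between them.

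\paragraph{Negligible forgetting.}
Use the agent of Appendix \ref{app:plateau} with $g=L$ and $w=(C-C_1-\sqrt L)/(C_2-C_1)\to q$. Its entropy is at most $C-\sqrt L+O(\ln L)$. Its error is $(1+o(1))\frac\alpha2(q^{-1/2}-1)$, and both $x^*$ and $y^*$ are at most $(1+o(1))\sigma^2\alpha/\sqrt q$. Since $B_s$ is part of $U_s$, the implasticity splits as $\impl_T=\impl_T^{\rm awake}+\impl_T^{\rm asleep}$. We show that the second part accounts for almost all of the error.

Write $\tilde h(\cdot)=\frac2\alpha(h(Y_s|\cdot)-h(W_s))$. If the conditioning variables are independent of $W_s$ and estimate $\theta_{s-1}$ with mean squared error $\sigma^2\alpha z$, then $\tilde h\le z$.

By Appendix \ref{app:lower}, the time average of $\tilde h(U_{s-1})=\tilde h(U_{s-1},B_s)$ has limit inferior at least $q^{-1/2}-o(1)$. By \eqref{eq:xy}, $\tilde h(U_{s-1},B_s=1)\le q^{-1/2}+o(1)$ for large $s$. So the time average of $\tilde h(U_{s-1},B_s=0)$ has limit inferior at least $q^{-1/2}-o(1)$. The same holds for $\tilde h(U_s,B_s=0)$, because a sleeping agent computes $U_s$ without $Y_s$.

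Next let $\check\theta=\E[\theta_{s-1}|Y_{s+1:s+j}]$. The latent process is reversible, so we can fix $j$ such that the mean squared error $P_j$ of $\check\theta$ is $(1+o(1))\sigma^2\alpha$. We can write $\theta_{s-1}-\check\theta=P_j\theta_{s-1}+n$, where $n$ is a linear combination of $V_s,V_{s+1},\dots$ and $W_{s+1},W_{s+2},\dots$. In particular, $n$ is independent of $(\theta_{s-1},U_s)$.

Given $B_s=0$, the errors of $m_s$ and $\check\theta$ therefore have cross moment $O(\alpha^{3/2})$ for large $s$. So $(\sqrt q\,m_s+\check\theta)/(1+\sqrt q)$ estimates $\theta_{s-1}$ with mean squared error at most $(1+o(1))\sigma^2\alpha/(1+\sqrt q)$. This gives $\tilde h(U_s,Y_{s+1:s+j},B_s=0)\le1/(1+\sqrt q)+o(1)$, and hence
$$\liminf_T\impl_T^{\rm asleep}\ge\frac\alpha2\left[(1-q)\left(\frac1{\sqrt q}-\frac1{1+\sqrt q}\right)-o(1)\right]=\frac\alpha2\left(\frac1{\sqrt q}-1-o(1)\right).$$
By \eqref{eq:decomp}, $\limsup_T(\forg_T+\impl_T^{\rm awake})=o(\alpha)$. Since $\impl\le\err$, this agent attains the end $f=0$.

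\paragraph{Negligible implasticity.}
Append to the state a variable $R_s$, equal to $\rnd{Y_s}{1/L}$ when the agent is asleep and to $0$ when it is awake. By \eqref{eq:lattice}, this costs $O(\ln L)$ nats. It does not increase the error, and it leaves $\impl_T^{\rm awake}$ unchanged. For the remaining part,
$$\I(Y_{s+1:T+1};Y_s|U_s,R_s,B_s=0)\overset{(a)}\le\I(\theta_{s-1};Y_s|U_s,R_s,B_s=0)\overset{(b)}\le\frac{\E[(\theta_{s-1}-m_s)^2|B_s=0]}{8\sigma^4L^2}.$$
Step $(a)$ is data processing. For $(b)$, the mutual information is at most the expected KL divergence between $\mathcal N(\theta_{s-1},\sigma^2)$ and $\mathcal N(m_s,\sigma^2)$, each conditioned on the cell indicated by $R_s$. These two laws lie in one exponential family, with natural parameters $\theta_{s-1}/\sigma^2$ and $m_s/\sigma^2$. The second derivative of its log-partition function is a variance on an interval of length $1/L$, and so is at most $1/(4L^2)$.

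The right side is $o(\alpha)$ for large $s$. Thus $\impl=o(\alpha)$ and $\forg\le\err$, which is the end $i=0$. \qed

\subsection{Proof of Theorem \ref{th:stepsize}}\label{app:stepsize}

Choose horizons that realize the limit superior in the statement, and use the notation of Appendix \ref{app:lower}. By the hypothesis and the bounds of Theorem \ref{th:main}, the average error along these horizons is $\frac\alpha2(q^{-1/2}-1)+o(\alpha)$. By \eqref{eq:asym}, $r\to q$, $p\sim\sigma^2\alpha/\sqrt q$, and $1-b\sim\beta$.

Inequality \eqref{eq:cap} gives $C\ge L+(1-\lambda)L-O(1)$. Since also $\lambda\ge0$, we have $1-\lambda\le q+o(1)$. So \eqref{eq:gamma} yields $\av{\E[\Gamma_t^2]}\le(1+o(1))/p$. With \eqref{eq:mse} and \eqref{eq:score},
$$\av{\E[(\theta_t-\hat\theta_t-p\Gamma_t)^2]}\le p-2p+p^2\av{\E[\Gamma_t^2]}\le o(\alpha).$$
Conditioning on $\Theta$ can only reduce this second moment, so $\av{\E[(\theta_t-\E[\hat\theta_t|\Theta]-pA_t)^2]}=o(\alpha)$.

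It remains to compare $pA_t$ with $\theta_t-\theta_t^\beta$. Up to terms that vanish as $t\to\infty$,
$$pA_t=\frac p{\eta^2p+\eps}\sum_{k<t}b^kV_{t-k},\qquad\theta_t-\theta_t^\beta=\sum_{k<t}(1-\beta)^{k+1}\big(V_{t-k}-(1-\eta)\theta_{t-1-k}\big).$$
The terms carrying the factor $1-\eta$ have total mean square $O(\eps^2/\beta^2)=o(\alpha)$. Because $p/(\eta^2p+\eps)\to1$ and $1-b\sim\beta$, the remaining sums differ by $o(\eps/\beta)=o(\alpha)$ in mean square. \qed

\end{document}
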